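# A Short Proof of the Equivalence of Bootstrap Estimates of Kullback-Leibler Information under Uniform Integrability

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shibata (1995) stated that several bootstrap corrections to the maximized log likelihood are almost surely equivalent to one another and to a trace of Takeuchi's type. We derive both of his theorems from one inequality for the gradient of the log likelihood. Resample by resample, this needs only his assumptions. Taking the bootstrap expectation also needs uniform integrability, and a counterexample shows that the theorems as printed are false without it. For the nonparametric bootstrap, the added condition is necessary and sufficient for the two equivalences to hold together. For that bootstrap in the i.i.d. case, with resamples independent across sample sizes, we deduce the condition from his assumptions when the parameter space is bounded and convex and the score is not almost surely zero. No central limit theorem or empirical process theory is used.

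**Key Words and Phrases:** Bootstrap, Kullback-Leibler Information, Takeuchi's Criterion, Uniform Integrability

## 1 Introduction

A fitted model can be judged by its Kullback-Leibler divergence from the law of the data. Let $\mathbf y=(y_1,\dots,y_n)$ be independent observations with joint density $g$. Let $\hat\theta$ be the maximum likelihood estimate in a model $f(\mathbf x,\theta)=\prod_i f_i(x_i,\theta)$, $\theta\in\Theta\subset\mathbb R^p$. The divergence is small when

$$T=\int g(\mathbf x)\log f(\mathbf x,\hat\theta)\,d\mu(\mathbf x)$$

is large. The observable quantity $\log f(\mathbf y,\hat\theta)$ tends to overstate $T$. AIC compensates by subtracting $p$, and the criterion TIC of Takeuchi (1976) subtracts a trace which allows for misspecification.

Resampling offers other corrections. One goes back to Efron (1983) and was developed for likelihoods by Ishiguro, Sakamoto and Kitagawa (1997). Another is due to Cavanaugh and Shumway (1997). Theorem 1 of Shibata (1995) compares both with a quadratic form $Q_B$, and his Theorem 2 identifies $Q_B$ with a trace. His argument consists of a consistency lemma, three expansions at intermediate points and a covariance calculation. It moves almost sure error terms through the bootstrap expectation without justification. Our comments concern the 1995 report, and we make no claim about the hypotheses of the 1997 journal version.

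Convergence of bootstrap moments was later established by Nishiyama (2010), by Kato (2011), who applies it to a bootstrap information criterion, and by Cheng (2015). As presented by Cheng, the method combines a bootstrap limit law, $L_p$ maximal inequalities for empirical processes and a partition of the parameter space into shells. It reaches well beyond smooth likelihoods, and it gives convergence in probability.

In this paper we compare everything with the bootstrap score statistic, whose expectation is known exactly. One inequality, applied symmetrically to the sample and the resample, replaces the three expansions. Lemma 1 and Theorem 1 below then do the work of Shibata's lemma and both his theorems. The ingredients are classical: the covering argument of Wald (1949), which Shibata also uses, and the agreement of the Wald, score and likelihood ratio statistics.

The printed theorems cannot be proved verbatim, because they are false (Example 1). We therefore state the missing step as Assumption 4 and show that it is necessary for the nonparametric bootstrap. Theorem 2 verifies it by elementary means for bounded convex $\Theta$, under a nondegeneracy condition and conditions on the derivative bounds.

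## 2 Equivalence of the Corrections

Let $\mathbf y^*$ be a resample of size $n$, and let $\mathrm P_*$ and $\mathrm E_*$ denote probability and expectation given the data. We write $\mathrm E_*(X;A)$ for $\mathrm E_*(X1_A)$. Put $\ell(\theta)=\log f(\mathbf y,\theta)$ and $\ell^*(\theta)=\log f(\mathbf y^*,\theta)$, with maximizers $\hat\theta$ and $\hat\theta^*$. The corrections of Efron and of Cavanaugh and Shumway are

$$B_1=\mathrm E_*\{\ell(\hat\theta^*)-\ell^*(\hat\theta^*)\},\qquad B_2=2\mathrm E_*\{\ell(\hat\theta^*)-\ell(\hat\theta)\}.$$

Shibata adds

$$B_3=2\mathrm E_*\{\ell^*(\hat\theta)-\ell^*(\hat\theta^*)\},\quad B_4=2\mathrm E_*\{\ell(\hat\theta^*)-\ell^*(\hat\theta)\},\quad B_5=2\mathrm E_*\{\ell(\hat\theta)-\ell^*(\hat\theta^*)\}.$$

As in his argument, the maximizers exist, the pseudo true parameter $\bar\theta$ is unique and interior to $\Theta$, and the $y_i^*$ are independent given the data. The *nonparametric bootstrap* draws independent uniform indices $\nu_1,\dots,\nu_n$ from $\{1,\dots,n\}$. There the index travels with the observation, so that $f_i(y_i^*,\theta)$ means $f_{\nu_i}(y_{\nu_i},\theta)$.

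The report does not specify the joint law of resamples for different $n$. We take them to be independent given the data, as do Spencer and Miller (2022). This matters only in Theorem 2(i).

Compactify $\Theta$ if necessary, and define

$$Z_i(x,U)=\inf_{\theta\in U\cap\Theta}\log\frac{f_i(x,\bar\theta)}{f_i(x,\theta)},\qquad \hat J(\mathbf x,\theta)=-\nabla^2\log f(\mathbf x,\theta).$$

**Assumption 1**

Every $\theta\ne\bar\theta$ in the compactified space has an open neighborhood $U$ for which $n^{-1}\sum_iZ_i(y_i,U)$ and $n^{-1}\sum_iZ_i(y_i^*,U)$ converge almost surely to a constant $\kappa(U)\in(0,\infty)$.

**Assumption 2**

(i). Almost surely, $\hat J(\mathbf y,\theta)/n$ and $\hat J(\mathbf y^*,\theta)/n$ tend to a positive definite $\bar J(\theta)$, uniformly near $\bar\theta$.

(ii). The first three derivatives of $\log f_i(x,\cdot)$ exist and are bounded in norm on $\Theta$ by a function $H_i(x)$, integrable under the sampling and bootstrap laws.

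**Assumption 3**

$\mathrm E_*\ell^*(\theta)=\ell(\theta)$ for every $\theta\in\Theta$.

These are Shibata's assumptions in the form in which he uses them. In his setting, $\kappa(U)$ tends to the positive limiting information between $\bar\theta$ and $\theta$ as $U$ shrinks to $\theta$. This is the only purpose of his conditions 1(ii)-(iv). Until Theorem 2, we need Assumption 2(ii) only near $\bar\theta$, to make $\hat J$ continuous and to differentiate under $\mathrm E_*$.

With $\bar J=\bar J(\bar\theta)$, consider the four nonnegative variables

$$d=2\{\ell(\hat\theta)-\ell(\hat\theta^*)\},\qquad d^*=2\{\ell^*(\hat\theta^*)-\ell^*(\hat\theta)\},$$

$$q=n(\hat\theta^*-\hat\theta)^T\bar J(\hat\theta^*-\hat\theta),\qquad w=n^{-1}\nabla\ell^*(\hat\theta)^T\bar J^{-1}\nabla\ell^*(\hat\theta).$$

Shibata's quadratic form and trace are

$$Q_B=\mathrm E_*q,\qquad \tau_n=\operatorname{tr}(\hat I_n\bar J^{-1}),\quad\text{where }\ \hat I_n=\frac1n\sum_i\operatorname{Cov}_*\nabla\log f_i(y_i^*,\hat\theta).$$

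A linear change of parameter leaves $d,d^*,q,w$ and $\tau_n$ unchanged. In the proofs we therefore take $\bar J$ to be the identity $I$.

**Lemma 1**

Let Assumptions 1 and 2 hold, and let $0<\epsilon\le1/10$. There are events $A_n$, almost surely occurring for all large $n$, on which

$$|v-w|\le4\epsilon w\qquad\text{for } v=q,\ d,\ d^*. \tag{2.1}$$

**Proof**

The uniform limit $\bar J(\theta)$ is continuous, so $\|\bar J(\theta)-I\|\le\epsilon/2$ on any small enough open ball $N$ about $\bar\theta$. Cover the compact complement of $N$ by neighborhoods $U_1,\dots,U_k$ from Assumption 1. Call a sample $\mathbf x$ *regular* if

$$\sum_iZ_i(x_i,U_j)>0\ \text{ for all } j,\qquad \|\hat J(\mathbf x,\theta)/n-I\|\le\epsilon\ \text{ on } N.$$

Let $A_n$ be the event that $\mathbf y$ and $\mathbf y^*$ are both regular. By the assumptions, it almost surely occurs for all large $n$.

Let $L$ be the log likelihood of a regular sample. The first condition gives $L<L(\bar\theta)$ outside $N$. So its maximizer $\theta_L$ lies in $N$, and $\nabla L(\theta_L)=0$. Integrating the Hessian along a segment, the second condition gives

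$$\|\nabla L(\theta_L+\delta)+n\delta\|\le\epsilon n\|\delta\|\qquad\text{whenever }\theta_L+\delta\in N. \tag{2.2}$$

Integrating once more gives

$$\big|\,2\{L(\theta_L)-L(\theta_L+\delta)\}-n\|\delta\|^2\,\big|\le\epsilon n\|\delta\|^2.$$

Apply these with $(L,\delta)=(\ell,\hat\theta^*-\hat\theta)$ and $(\ell^*,\hat\theta-\hat\theta^*)$. On $A_n$ we obtain

$$|d-q|\le\epsilon q,\qquad |d^*-q|\le\epsilon q,\qquad |\sqrt w-\sqrt q|\le\epsilon\sqrt q.$$

Each $v$ thus lies between $(1-\epsilon)(1+\epsilon)^{-2}w$ and $(1+\epsilon)(1-\epsilon)^{-2}w$, which implies (2.1). ∎

To average (2.1), we must know that rare resamples do not dominate the expectation.

**Assumption 4**

For almost every data sequence, $\tau_n$ is finite for large $n$, and

$$\mathrm E_*(q+d+d^*+w;\,C_n)=o(\tau_n)$$

for all events $C_n$ with $\mathrm P_*(C_n)\to0$.

**Theorem 1**

Under Assumptions 1 through 4, almost surely,

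$$\mathrm E_*\log\frac{f(\mathbf y,\hat\theta)}{f(\mathbf y^*,\hat\theta^*)}=\mathrm E_*\log\frac{f(\mathbf y^*,\hat\theta)}{f(\mathbf y^*,\hat\theta^*)}=-\frac{Q_B}2(1+o(1)), \tag{2.3}$$

$$\mathrm E_*\log\frac{f(\mathbf y,\hat\theta^*)}{f(\mathbf y,\hat\theta)}=-\frac{Q_B}2(1+o(1)), \tag{2.4}$$

$$Q_B=\tau_n(1+o(1)). \tag{2.5}$$

**Proof**

Differentiating Assumption 3 gives $\mathrm E_*\nabla\ell^*(\hat\theta)=\nabla\ell(\hat\theta)=0$ for large $n$. Covariances of independent terms add, so $\mathrm E_*w=\tau_n$. By Lemma 1, $\mathrm P_*(A_n^c)\to0$ almost surely, and for $v=q,d,d^*$,

$$|\mathrm E_*v-\tau_n|\le4\epsilon\tau_n+\mathrm E_*(v+w;A_n^c)=(4\epsilon+o(1))\tau_n.$$

Letting $\epsilon\to0$ along a sequence, we find that $Q_B$, $\mathrm E_*d$ and $\mathrm E_*d^*$ all equal $\tau_n(1+o(1))$. The second logarithm in (2.3) is $-d^*/2$, and the one in (2.4) is $-d/2$. The first equality in (2.3) is Assumption 3. ∎

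Statements (2.3) and (2.4) are the conclusion of Shibata's Theorem 1, and (2.5) gives that of his Theorem 2. The proof uses Assumption 4 only on $A_n^c$. If the convergence in Assumptions 1 and 2 is read as uniform over all resamples, that event is eventually empty and no extra assumption is needed.

Assumption 3 gives $B_2=B_4=-\mathrm E_*d$, $B_3=B_5=-\mathrm E_*d^*$ and $B_1=(B_2+B_3)/2$. Hence, under the assumptions of Theorem 1, all five corrections equal $-\tau_n(1+o(1))$.

For the nonparametric bootstrap, $n\hat I_n=\sum_ju_ju_j^T$, where the vectors $u_j=\nabla\log f_j(y_j,\hat\theta)$ sum to zero. The TIC penalty is $\operatorname{tr}\{n\hat I_n\hat J(\mathbf y,\hat\theta)^{-1}\}$. It too equals $\tau_n(1+o(1))$, because $\hat J(\mathbf y,\hat\theta)/n\to\bar J$.

This completes the proof of the equivalence. The rest of the section examines Assumption 4. For independent centered vectors $\xi_i$, expanding the fourth power gives

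$$\mathrm E\Big\|\sum_i\xi_i\Big\|^4\le\sum_i\mathrm E\|\xi_i\|^4+3\Big(\sum_i\mathrm E\|\xi_i\|^2\Big)^2. \tag{2.6}$$

For the nonparametric bootstrap, take $\xi_i=u_{\nu_i}$. Since $\sum_j\|u_j\|^4\le(\sum_j\|u_j\|^2)^2=(n\tau_n)^2$, we get

$$\mathrm E_*w^2\le4\tau_n^2. \tag{2.7}$$

It follows that, *for the nonparametric bootstrap under Assumptions 1 through 3, Assumption 4 is necessary for (2.3)-(2.5) to hold together.* The argument is that of Scheffé's lemma. By (2.7) and the Cauchy-Schwarz inequality, $\mathrm E_*(w;C_n)=o(\tau_n)$ whenever $\mathrm P_*(C_n)\to0$. If $\mathrm E_*v=\tau_n(1+o(1))$, then $v\ge0$ and (2.1) give

$$\mathrm E_*|v-w|=\mathrm E_*(v-w)+2\mathrm E_*(w-v)^+\le o(\tau_n)+8\epsilon\tau_n+2\mathrm E_*(w;A_n^c).$$

Thus $\mathrm E_*|v-w|=o(\tau_n)$, and so $\mathrm E_*(v;C_n)=o(\tau_n)$ too.

To verify Assumption 4, we need irregular resamples to have probability $o(1/n)$. Almost sure convergence makes these probabilities summable. A decreasing summable sequence is $o(1/n)$, and the next lemma shows that bootstrap tail probabilities are near enough to decreasing for that classical argument to work.

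**Lemma 2**

Let $a_1,a_2,\dots$ be points of a normed space, with $\|a_i\|\le h_i$ and $n^{-1}\sum_{i\le n}h_i\to\bar h\in(0,\infty)$. Let $S_n$ be the sum of $n$ draws with replacement from $a_1,\dots,a_n$, and put $\pi_n(t)=\mathrm P(\|S_n\|>tn)$. If $\sum_n\pi_n(t)<\infty$ for all $t>0$, then $n\pi_n(t)\to0$ for all $t>0$.

**Proof**

Put $\eta=\min\{1,t/(20\bar h)\}$ and let $n\le m\le(1+\eta)n$. Among the $m$ draws forming $S_m$, call those with index at most $n$ *old*. Their number is binomial with mean $n$. A binomial law with integer mean has that mean as its median (Kaas and Buhrman (1980)). So the event $F$ that at least $n$ draws are old has probability at least $1/2$.

On $F$, write $S_m=S'+S''$, where $S'$ sums the first $n$ old draws. Given $F$, the sum $S'$ has the law of $S_n$ and is independent of $S''$. Counting the other old draws and the new draws separately,

$$\mathrm E(\|S''\|;F)\le\frac{m-n}n\sum_{i\le n}h_i+\sum_{n<i\le m}h_i\le(2\eta\bar h+o(1))n,$$

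uniformly in $m$. By Markov's inequality, for large $n$,

$$\mathrm P(F,\ \|S''\|\le tn/2)\ge\tfrac12-\tfrac15-o(1)\ge\tfrac14.$$

If also $\|S'\|>tn$, then $\|S_m\|>tn/2\ge tm/4$. Hence $\pi_m(t/4)\ge\pi_n(t)/4$. Summing over $m$ gives $\eta n\pi_n(t)\le4\sum_{m\ge n}\pi_m(t/4)\to0$. ∎

**Theorem 2**

Let Assumptions 1 through 3 hold, with $\Theta$ bounded and convex. Suppose that, almost surely, $\liminf\tau_n>0$ and $n^{-1}\sum_iH_i(y_i)$ has a finite limit. Then Assumption 4, and hence (2.3)-(2.5), holds

(i). for the nonparametric bootstrap, with resamples conditionally independent across $n$;

(ii). for any bootstrap with $\sum_i\mathrm E_*H_i(y_i^*)^4=O(n)$ almost surely.

**Proof**

We may suppose $H_i\ge1$. Fix the data outside a null set, take $\epsilon=1/10$ in Lemma 1, and put $K=\sum_iH_i(y_i^*)\ge n$. Since $\Theta$ is bounded and convex and $\sum_iH_i(y_i)=O(n)$, the mean value theorem gives $q+d+d^*\le cK$ for every resample, with $c$ free of $n$. Together with (2.1), this yields

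$$q+d+d^*+w\le6w+cK1_{A_n^c}.$$

By the Cauchy-Schwarz inequality and $\liminf\tau_n>0$, it suffices to show

$$\mathrm E_*w^2=O(\tau_n^2),\qquad \mathrm E_*(K;A_n^c)\to0. \tag{2.8}$$

(i). The first part of (2.8) is (2.7). For the second, let $a_i$ consist of the $k$ numbers $Z_i(y_i,U_j)-\kappa(U_j)$ and the function $-\nabla^2\log f_i(y_i,\cdot)-\bar J(\cdot)$ on $N$, with the supremum norm. After multiplying the $H_i$ by a constant, $\|a_i\|\le h_i:=H_i(y_i)$.

Assumptions 1 and 2(i) say that $S_n=\sum_ia_{\nu_i}$ is almost surely $o(n)$. By the second Borel-Cantelli lemma, $\pi_n(t)$ is summable for every $t>0$, so Lemma 2 applies.

For a small fixed $t$ and large $n$, the event $A_n^c$ implies $\|S_n\|>tn$. Changing one draw moves $S_n$ by at most $2\max_{i\le n}h_i$, which is $o(n)$ because the averages of the $h_i$ converge. By symmetry of the draws, for large $n$,

$$\mathrm E_*(K;A_n^c)\le\sum_{j\le n}h_j\,\mathrm P_*(\|S_n\|>tn\mid\nu_1=j)\le\pi_n(t/2)\sum_{j\le n}h_j\to0.$$

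(ii). Let $X$ be a sum of independent terms bounded by a constant times $H_i(y_i^*)$. By (2.6), $\mathrm E_*\|X-\mathrm E_*X\|^4=O(n^2)$. Taking $X=\nabla\ell^*(\hat\theta)$ gives $\mathrm E_*w^2=O(1)$, and so the first part of (2.8).

Also, $\mathrm P_*(\|X-\mathrm E_*X\|>tn)=O(n^{-2})$ for each $t>0$. Apply this to $K$, to the sums $\sum_iZ_i(y_i^*,U_j)$ and to $\hat J(\mathbf y^*,\bar\theta)$. We have $\mathrm E_*K\le(C-1)n$ for some $C$. In the other cases $X/n$ converges in probability by Assumptions 1 and 2, so $\mathrm E_*X/n$ has the same limit. Thus, outside an event of probability $O(n^{-2})$,

$$K\le Cn,\qquad \sum_iZ_i(y_i^*,U_j)>0\ \text{ for all } j,\qquad \|\hat J(\mathbf y^*,\bar\theta)/n-I\|\le\epsilon/2.$$

The third derivatives give $\|\hat J(\mathbf y^*,\theta)-\hat J(\mathbf y^*,\bar\theta)\|\le K\|\theta-\bar\theta\|$. We may choose $N$ with rational radius below $\epsilon/(2C)$, and the displayed conditions then make $\mathbf y^*$ regular. So $\mathrm P_*(A_n^c)=O(n^{-2})$. Since $\mathrm E_*K^4=O(n^4)$, Hölder's inequality gives $\mathrm E_*(K;A_n^c)=O(n^{-1/2})$. ∎

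In the i.i.d. case with the nonparametric bootstrap, the averages of $H(y_i)$ converge by the strong law. The proof of Lemma 1 shows that $\hat\theta\to\bar\theta$, and $\|u_j-\nabla\log f_1(y_j,\bar\theta)\|\le H(y_j)\|\hat\theta-\bar\theta\|$. Therefore

$$\sqrt{\tau_n}\ge\frac1n\sum_j\|u_j\|\to\mathrm E\|\nabla\log f_1(y_1,\bar\theta)\|.$$

In this case, then, Shibata's conclusions follow from his assumptions once $\Theta$ is bounded and convex and the score at $\bar\theta$ is not almost surely zero. No further moment is required. Boundedness, however, cannot simply be dropped.

**Example 1**

Let $\psi=\sinh\circ\sinh\circ\sinh$ and $\phi=\psi^{-1}$. Fit the normal model with mean $\phi(\theta)$, $\theta\in\mathbb R$, and variance $1$ to i.i.d. standard normal data, using the nonparametric bootstrap. The model is correct, with $\bar\theta=0$.

We first check the assumptions. As $\phi$ is a homeomorphism of $\mathbb R$, the density is identifiable, continuous in $\theta$, and vanishes as $|\theta|\to\infty$. These are Shibata's conditions 1(ii)-(iv). The variable

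$$Z(y,U)=\inf_{\theta\in U}\{\phi(\theta)^2/2-y\phi(\theta)\}$$

is bounded in absolute value by a multiple of $1+y^2$. By monotone convergence, its mean is positive for small neighborhoods of any $\theta\ne0$, including $\infty$. The bootstrap averages of $Z$ and of $y$ converge almost surely, by the strong law, (2.6) and the Borel-Cantelli lemma. This gives Assumption 1. It also gives Assumption 2(i) with $\bar J=1$, since $\hat J(\mathbf x,\theta)/n=\phi'^2+(\phi-\bar x)\phi''$.

By the chain rule, the first three derivatives of $\phi$ are $O(1/(1+|\theta|))$, while $|\phi(\theta)|\le|\theta|$. So Assumption 2(ii) holds on all of $\mathbb R$ with $H(y)=C(1+|y|)$. Assumption 3 is immediate.

Now $\hat\theta=\psi(\bar y)$ and $\hat\theta^*=\psi(\bar y^*)$, so $d=d^*=n(\bar y^*-\bar y)^2$. With $\hat\sigma^2=n^{-1}\sum_i(y_i-\bar y)^2$, the left sides of (2.3) and (2.4) equal $-\hat\sigma^2/2\to-1/2$. Also $\tau_n=\phi'(\hat\theta)^2\hat\sigma^2\to1$.

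On the other hand, with bootstrap probability $n^{-n}$ every draw equals $M=\max_iy_i$. Almost surely $M\ge\sqrt{\log n}$ for large $n$. Then eventually $\sinh M\ge3\log n$ and $\psi(M)\ge\sinh(n^2)$. Hence

$$Q_B\ge n^{1-n}\{\psi(M)-\psi(\bar y)\}^2\to\infty\quad\text{a.s.}$$

Each of (2.3), (2.4) and (2.5) fails, although all the assumptions of Shibata (1995) hold.

In summary, the equivalence for individual resamples follows from the single inequality (2.2) under Shibata's assumptions. The equivalence of the expectations also requires control of rare resamples. Theorem 2 supplies this under its stated conditions. Outside them, Assumption 4 has to be checked for the model at hand.
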